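\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Hypercuboid Trade-off for Cascaded Coded Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Woolsey, Chen and Ji gave a hypercuboid design for cascaded coded distributed computing (CDC) on heterogeneous networks, in which every file is mapped at $s\geq 2$ nodes and every function is reduced at $s$ nodes. Their Shuffle phase has $s$ rounds. The last one uses random linear combinations, and each node must solve systems of $(2s-1)2^{s-1}$ equations. We give a short, self-contained proof that the same communication load is achievable for all parameters of the design. The Shuffle phase consists of two explicit XOR rules, decoding uses a single parity check, and no rank or field-size argument is needed. As in the original scheme, blocks of intermediate values are assumed to split into $2s-1$ equal packets. For the same file and function assignment, a standard counting argument shows that this load is within a factor of $2$ of the optimum, which implies the factor of $4$ originally stated.
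\end{abstract}

\section{Introduction}

In coded distributed computing (CDC), due to Li \emph{et al.}~\cite{li}, the Map computations of a MapReduce job are repeated at several nodes so that one coded multicast in the Shuffle phase can serve several receivers. In \emph{cascaded} CDC, each Reduce function is also computed at several nodes. Woolsey, Chen and Ji~\cite{wcj} extended their homogeneous design~\cite{wcj18} to cascaded networks whose nodes differ in storage and computing power. Files and functions are placed on the points of an $s$-dimensional lattice, and each node handles one hyperplane. Their main theorem gives an achievable communication load for this assignment. A second theorem, stated in~\cite{wcj} without proof, says that the load is within a factor of $4$ of the best possible for the assignment.

The difficulty lies in the intermediate values whose file and function have no node in common. In~\cite{wcj} these are exchanged within groups of $2s$ nodes, and each node receives $(2s-1)2^{s-1}$ linear combinations of as many unknown packets. The proof there counts the transmissions. One must also show that the coefficients can be chosen to make the systems of all nodes invertible. The journal version~\cite{wcj20} keeps this method, lists explicit combinations for a four-node example, and treats general correctness and order optimality in its appendices. Wang and Wu~\cite{ww} studied joint decoding of linear combinations for arbitrary assignments, subject to a feasibility condition expressed as a system of linear inequalities. Cheng \emph{et al.}~\cite{cheng} and Zhang \emph{et al.}~\cite{zhang} obtained cascaded schemes over $\mathbb{F}_2$ by using other assignments. Both list the hypercube scheme among those that do not operate over $\mathbb{F}_2$.

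\emph{Contributions:} We prove the main theorem of~\cite{wcj} for all its parameters, with the same assignment and the same split into $2s-1$ packets. The linear combinations are replaced by one explicit rule, (\ref{eq:far}) below, whose correctness is checked in three short steps. To our knowledge this rule is new. We also prove the second theorem of~\cite{wcj}, with $2$ in place of $4$.

The assignment and the pairwise rule (\ref{eq:near}) are taken from~\cite{wcj,wcj18}. Recovering a symbol from a parity check and then cancelling it to expose a second symbol is familiar from piggybacked storage codes~\cite{rsr}. Our lower bound is the acyclic-subgraph argument of index coding~\cite{bbjk}, and a bound of this kind was used for CDC in~\cite{wcj19}. We claim no novelty for that method. None of the cited results is assumed in the proofs.

\section{Network Model and Problem Formulation}

We use the model of~\cite{li,wcj} and write $[n]=\{1,\ldots,n\}$. There are $K$ nodes, $N$ files $w_1,\ldots,w_N$ and $Q$ output functions. Function $m$ is computed from the \emph{intermediate values} $v_{m,1},\ldots,v_{m,N}$, where $v_{m,n}$ has $T$ bits and is obtained from $w_n$.

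In the Map phase, a node that stores $w_n$ computes $v_{m,n}$ for all $m\in[Q]$. In the Shuffle phase, each node broadcasts to all the others a message of fixed length, which depends only on the values it has computed. In the Reduce phase, a node that is assigned function $m$ must recover $v_{m,n}$ for all $n\in[N]$ from the broadcasts and its own values. Since the Map functions are arbitrary, a scheme must succeed for every choice of the $QN$ intermediate values.

The \emph{computation load} $r$ is the average number of nodes that store a file. The \emph{communication load} $L$ is the total number of broadcast bits divided by $QNT$.

\section{A $2$-dimensional Example}

Let $K=N=Q=4$, and label both files and functions by the points $11,12,21,22$. For $i,t\in[2]$, node $(i,t)$ stores the files and is assigned the functions whose $i$-th coordinate is $t$. Let $V(a,b)$ be the intermediate value of function $a$ on file $b$.

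If $a\neq b$ share a coordinate, some node stores both files and broadcasts $V(a,b)\oplus V(b,a)$. A node that requests either term knows the other. This takes four messages of $T$ bits. The values that remain to be delivered are
\begin{align*}
A&=V(22,11), & B&=V(21,12),\\
C&=V(12,21), & D&=V(11,22).
\end{align*}
Split $A$ into equal packets $A_0,A_1,A_2$, and likewise $B$, $C$ and $D$. The nodes broadcast as follows.
\begin{center}
\begin{tabular}{c|c|c}
Node & Knows & Sends\\ \hline
$(1,1)$ & $A,B$ & $A_0\oplus B_1,\quad B_0\oplus A_1$\\
$(1,2)$ & $C,D$ & $C_0\oplus D_1,\quad D_0\oplus C_1$\\
$(2,1)$ & $A,C$ & $A_0\oplus C_2,\quad C_0\oplus A_2$\\
$(2,2)$ & $B,D$ & $B_0\oplus D_2,\quad D_0\oplus B_2$
\end{tabular}
\end{center}
Node $(1,1)$ requests $C$ and $D$. The last two rows give it $C_0,C_2,D_0,D_2$, and the second row then gives it $D_1$ and $C_1$. The other nodes are symmetric. The load is $(4+8/3)/16=5/12$.

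\section{General Achievable Scheme}
\label{sec:scheme}

Let $\mathcal{G}=[x_1]\times\cdots\times[x_s]$ and $X=|\mathcal{G}|$. The nodes are the pairs $(i,t)$ with $i\in[s]$ and $t\in[x_i]$. Partition the files into batches $\mathcal{B}_a$ of size $\eta_1$ and the functions into batches $\mathcal{D}_a$ of size $\eta_2$, both indexed by $a\in\mathcal{G}$. Node $(i,t)$ stores $\mathcal{B}_a$ and is assigned $\mathcal{D}_a$ exactly when $a_i=t$. This is the assignment of~\cite{wcj}, written in coordinates.

Let the \emph{block} $V(a,b)$ be the concatenation of the $v_{m,n}$ with $m\in\mathcal{D}_a$ and $w_n\in\mathcal{B}_b$. It has $F=\eta_1\eta_2T$ bits.

\textbf{Map Phase:} Node $(i,t)$ computes the blocks $V(a,b)$ with $b_i=t$.

\textbf{Shuffle Phase:} Call a pair $(a,b)$ \emph{far} if $a_i\neq b_i$ for every $i$. Call it \emph{near} if it is not far and $a\neq b$.

\emph{Near pairs.} For each unordered near pair $\{a,b\}$, choose one $i$ with $a_i=b_i$. Node $(i,b_i)$ broadcasts
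\begin{equation}
V(a,b)\oplus V(b,a). \label{eq:near}
\end{equation}

\emph{Far pairs.} For each far pair $e=(a,b)$, split $V(e)$ into $2s-1$ equal packets
\[
p_1(e),\ldots,p_{s-1}(e),\; q_1(e),\ldots,q_s(e),
\]
and define one more packet $p_s(e)$ by the parity check
\begin{equation}
p_1(e)\oplus\cdots\oplus p_s(e)=0. \label{eq:parity}
\end{equation}
Let $\sigma_ie$ be the pair obtained from $(a,b)$ by exchanging $a_l$ with $b_l$ for every $l\neq i$. It is again far, and $\sigma_i\sigma_ie=e$. For each far pair $e=(a,b)$ and each $i\in[s]$, node $(i,b_i)$ broadcasts
\begin{equation}
Y_i(e)=p_i(e)\oplus q_i(\sigma_ie). \label{eq:far}
\end{equation}

\textbf{Reduce Phase:} Node $(i,t)$ recovers the blocks $V(a,b)$ with $a_i=t$, as shown in Appendix~\ref{app:1}, and evaluates its functions.

\section{A $3$-dimensional (cuboid) Example}

Take $(x_1,x_2,x_3)=(2,2,4)$ and $\eta_1=\eta_2=1$, as in the cuboid example of~\cite{wcj}. Node $(1,1)$ requests the block of $e=(111,224)$. It stores files $121$ and $114$, so it knows the blocks of $\sigma_2e=(214,121)$ and $\sigma_3e=(221,114)$. Rule (\ref{eq:far}) therefore gives it $p_2(e)$, $q_2(e)$, $p_3(e)$ and $q_3(e)$, and (\ref{eq:parity}) gives it $p_1(e)$. It also requests the block of $\sigma_1e=(124,211)$, and finds $p_1(\sigma_1e)$ in the same way. Cancelling this packet from $Y_1(\sigma_1e)$ leaves the last missing packet, $q_1(e)$.

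There are $96$ unordered near pairs and $48$ ordered far pairs. Hence $L=(96+48\cdot 3/5)/256=0.4875$, the value found in~\cite{wcj}.

\section{Achievable Computation and Communication Load}

The first theorem is Theorem~1 of~\cite{wcj}.

\begin{theorem}
\label{th:1}
Let $s\geq2$ and $x_1,\ldots,x_s,\eta_1,\eta_2$ be positive integers. Put $K=\sum_ix_i$, $X=\prod_ix_i$, $N=\eta_1X$ and $Q=\eta_2X$. Assume that $2s-1$ divides $F=\eta_1\eta_2T$. Then the scheme of Section~\ref{sec:scheme} computes every function at $s$ nodes, with computation load $r_{\rm c}=s$ and communication load
\begin{align}
L_{\rm c}={}&\frac{1}{2X}\sum_{\gamma=1}^{s-1}\ \sum_{\mathcal{A}\subset[s],\,|\mathcal{A}|=\gamma}\ \prod_{i\in\mathcal{A}}(x_i-1)\nonumber\\
&+\frac{s}{X(2s-1)}\prod_{i=1}^{s}(x_i-1). \label{eq:L}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:1}. The divisibility assumption is implicit in~\cite{wcj}, where the same blocks are cut into $2s-1$ equal parts. If it fails, pad the far blocks with zeros. This lengthens each of the at most $sX^2$ messages (\ref{eq:far}) by less than one bit, so it adds less than $s/F$ to the load, which vanishes as $T\to\infty$.

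The second theorem implies Theorem~2 of~\cite{wcj}, where every $x_i$ is at least $2$.

\begin{theorem}
\label{th:2}
Fix the file and function assignment of Section~\ref{sec:scheme}, with $s\geq2$ and $x=\max_ix_i\geq2$. Let $L_{\rm c}^*$ be the infimum of the communication load over all $T$ and all Shuffle schemes for this assignment. Then
\[
L_{\rm c}^*\geq\frac{x-1}{2x}\qquad\text{and}\qquad 1\leq\frac{L_{\rm c}}{L_{\rm c}^*}\leq2.
\]
\end{theorem}

The proof is in Appendix~\ref{app:2}.

\section{Comparison}

The load (\ref{eq:L}) is that of~\cite{wcj}, so the numerical comparisons made there apply unchanged. The difference is in what has to be proved.

Rule (\ref{eq:near}) is Method~A of~\cite{wcj}. Stating it for pairs of lattice points merges the first $s-1$ rounds and removes the enumeration of node groups. Rule (\ref{eq:far}) replaces Method~B in the last round. It leaves no coefficients to choose and no matrices to invert, so the proof needs neither an extension field nor a generic-rank argument. It works even when a packet is a single bit. Unlike the schemes of~\cite{cheng,zhang}, it is not one-shot, since a node uses some decoded packets to decode others.

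\section{Conclusions}

For the hypercuboid assignment, the load of Woolsey, Chen and Ji is achieved by XORs alone, using a split into $2s-1$ packets, one parity check and the coordinate exchanges $\sigma_i$. This load is at most twice the optimum for that assignment. We do not determine the exact optimum.

\appendices

\section{Proof of Theorem~\ref{th:1}}
\label{app:1}

The batches $\mathcal{B}_a$ and $\mathcal{D}_a$ belong to exactly the $s$ nodes $(i,a_i)$. Hence $r_{\rm c}=s$, and each function is assigned to $s$ nodes.

\emph{Encoding.} In both (\ref{eq:near}) and (\ref{eq:far}), the two blocks involved have file indices with $i$-th coordinate $b_i$. The sender $(i,b_i)$ therefore knows both.

\emph{Decoding.} Fix a node $(j,t)$ and a pair $e=(a,b)$ with $a_j=t$. If $a=b$, the node knows $V(e)$. If $e$ is near, the node knows $V(b,a)$ and obtains $V(e)$ from (\ref{eq:near}). It remains to treat the set $\mathcal{R}$ of far pairs with $a_j=t$. The node performs each of the following steps for all $e\in\mathcal{R}$ before moving to the next.

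\begin{enumerate}
\item Let $i\neq j$. Since $\sigma_i$ exchanges the $j$-th coordinates, the file index of $\sigma_ie$ has $j$-th coordinate $t$. So the node knows $V(\sigma_ie)$, and it computes
\begin{align*}
p_i(e)&=Y_i(e)\oplus q_i(\sigma_ie),\\
q_i(e)&=Y_i(\sigma_ie)\oplus p_i(\sigma_ie).
\end{align*}
\item By (\ref{eq:parity}), it computes $p_j(e)=\bigoplus_{i\neq j}p_i(e)$.
\item Since $\sigma_j$ fixes the $j$-th coordinates, $\sigma_je\in\mathcal{R}$. So step~2 has supplied $p_j(\sigma_je)$, and the node computes
\[
q_j(e)=Y_j(\sigma_je)\oplus p_j(\sigma_je).
\]
\end{enumerate}
The node now has every packet of $V(e)$.

\emph{Load.} By (\ref{eq:near}), each ordered near pair costs $F/2$ bits. By (\ref{eq:far}), each ordered far pair costs $sF/(2s-1)$ bits. For each $\mathcal{A}\subseteq[s]$, exactly $X\prod_{i\in\mathcal{A}}(x_i-1)$ ordered pairs differ in precisely the coordinates in $\mathcal{A}$. They are near if $1\leq|\mathcal{A}|\leq s-1$ and far if $\mathcal{A}=[s]$. Summing the costs and dividing by $QNT=X^2F$ gives (\ref{eq:L}). \hfill$\square$

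\section{Proof of Theorem~\ref{th:2}}
\label{app:2}

Relabel the coordinates so that $x_1=x$, and consider any Shuffle scheme. Set $V(a,b)=0$ whenever $a_1\geq b_1$, and let the other $\binom{x}{2}(X/x)^2$ blocks be arbitrary.

We show by induction on $t$ that the broadcasts determine all blocks with $a_1=t$. The blocks computed at node $(1,t)$ are those with $b_1=t$. Each of them is zero if $a_1\geq t$, and is already determined if $a_1<t$. The decoder of node $(1,t)$ can therefore be run, and it returns all blocks with $a_1=t$.

Different choices of the arbitrary blocks thus give different broadcasts, so at least $\binom{x}{2}(X/x)^2F$ bits are sent. Dividing by $X^2F$ gives $L_{\rm c}^*\geq(x-1)/(2x)$.

Theorem~\ref{th:1} gives $L_{\rm c}^*\leq L_{\rm c}$. For the other inequality, put $P=\prod_i(x_i-1)$. Each point is far from $P$ points and near to $X-1-P$ points, so
\[
L_{\rm c}=\frac12\cdot\frac{X-1-P}{X}+\frac{s}{2s-1}\cdot\frac{P}{X}.
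\]
If $x\geq3$, then $L_{\rm c}^*\geq1/3$, while $L_{\rm c}\leq2/3$ because $s/(2s-1)\leq2/3$. If $x=2$, then $L_{\rm c}^*\geq1/4$, while $P\leq1$ gives $L_{\rm c}\leq(X-1+P)/(2X)\leq1/2$. In both cases $L_{\rm c}\leq2L_{\rm c}^*$. \hfill$\square$

\begin{thebibliography}{10}

\bibitem{li}
S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, pp.~109--128, 2018.

\bibitem{wcj}
N.~Woolsey, R.-R. Chen, and M.~Ji, ``Cascaded coded distributed computing on heterogeneous networks,'' arXiv:1901.07670, 2019.

\bibitem{wcj18}
N.~Woolsey, R.-R. Chen, and M.~Ji, ``A new combinatorial design of coded distributed computing,'' in \emph{Proc. IEEE ISIT}, 2018, pp.~726--730.

\bibitem{wcj20}
N.~Woolsey, R.-R. Chen, and M.~Ji, ``A combinatorial design for cascaded coded distributed computing on general networks,'' arXiv:2008.00581, 2020.

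\bibitem{ww}
Y.~Wang and Y.~Wu, ``Coded distributed computing with pre-set assignments of data and output functions,'' arXiv:2201.06300, 2022.

\bibitem{cheng}
M.~Cheng, Y.~Wu, X.~Li, and D.~Wu, ``Asymptotically optimal coded distributed computing via combinatorial designs,'' arXiv:2302.05826, 2023.

\bibitem{zhang}
M.~Zhang, Y.~Wu, M.~Cheng, and D.~Wu, ``Order optimal cascaded coded distributed computing with low complexity and improved flexibility,'' arXiv:2307.14927, 2023.

\bibitem{rsr}
K.~V. Rashmi, N.~B. Shah, and K.~Ramchandran, ``A piggybacking design framework for read- and download-efficient distributed storage codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~9, 2017.

\bibitem{bbjk}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp.~1479--1494, 2011.

\bibitem{wcj19}
N.~Woolsey, R.-R. Chen, and M.~Ji, ``Coded distributed computing with heterogeneous function assignments,'' arXiv:1902.10738, 2019.

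\end{thebibliography}

\end{document}
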